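# Exact Local Power of the Delaunay Weighted Test for High-dimensional Gaussian Data with Arbitrarily Strong Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Delaunay weighted two-sample test is meant to exploit the directions among data points, but the evidence that this gains power has been numerical. We derive its exact local power for balanced Gaussian samples of total size $n$. The covariance consists of a $d$-dimensional bulk with bounded spectrum, where $d^{1/2+\eta}\le n\le d^{2-\eta}$, and $o(\log n)$ nuisance factors of unrestricted strength. The alternatives are dense traceless perturbations of the whitened bulk covariance. Their orientation is arbitrary if the bulk is isotropic, and otherwise lies outside a set of vanishing Haar measure. Nontrivial power appears when the mean squared eigenvalue of the perturbation has order $n^{-1/2}d^{-1/4}(\log n)^{-5/4}$. The factors never lower the limiting power, and a fixed number of strong factors strictly raises it. At the same signal and with an isotropic bulk, two factors of variance $n^{1+\eta}$ make the nearest neighbor test powerless for every number of neighbors up to $n^{1-\eta}$. A single sufficiently strong factor does the same to every test based on the ordering of pairwise distances. A ridge term brings the Delaunay weighted test within an arbitrarily small power of $n$ of the minimax rate, again whatever the strength of the factors.

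## 1 Introduction

Two high-dimensional samples are hard to compare when most of their variation is irrelevant to the comparison. A few common factors often dominate the data, while the difference of interest is spread over the many remaining directions. Graph-based tests count within-sample edges in a graph built on the pooled sample (Friedman and Rafsky, 1979; Schilling, 1986; Chen and Friedman, 2017). They are valid under permutation, but a graph built from short distances follows the directions of largest variance.

Gu, Tan and Yin (2024) replaced the neighbors of an observation by its barycentric coordinates in the Delaunay triangulation of the other observations. They proved null normality and consistency in fixed dimension. Their main argument for the method is that these weights use relative directions, which should help when two covariance matrices differ in their principal directions. They supported this by simulations, for example with 100 observations in dimension 50. It remained unknown how much is gained, and whether a well-chosen number of nearest neighbors would always do as well.

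Existing theory does not answer these questions. It covers: (i) local power in fixed dimension (Bhattacharya, 2019, 2020; Kanekar, 2025); (ii) consistency with fixed sample sizes and growing dimension (Biswas et al., 2014); (iii) null distributions on general graphs (Zhu and Chen, 2024); and (iv) local power of kernel tests in growing dimension, without strong factors (Yan and Zhang, 2023). The closest result on graph tests is that of Chen (2026), who treats the 1-nearest neighbor graph under isotropic Gaussian location and scale alternatives with $d\asymp\log n$. We know of no local power function for a geometric graph test against covariance differences when $d$ is a power of $n$.

We answer both questions in the balanced Gaussian factor model of Section 2, for dense local alternatives and $d^{1/2+\eta}\le n\le d^{2-\eta}$. Let $\theta$ be the mean squared eigenvalue of the covariance perturbation. For an isotropic bulk without factors, the power at level $\alpha$ is
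$$
\Phi(\lambda_n-z_\alpha)+o(1),\qquad \lambda_n=\tfrac14\,\theta\, n^{1/2}d^{1/4}\{2\log(n/\sqrt d)\}^{5/4}.
$$
Adding $o(\log n)$ nuisance factors multiplies $\lambda_n$ by a number between $1$ and $\sqrt2$, however strong the factors are. In contrast, sufficiently strong factors leave every test based on the ordering of distances with trivial power. The advantage of the Delaunay weight therefore cannot be reproduced by tuning a nearest neighbor graph or a spanning tree.

Several ingredients have precedents. The Delaunay weight is a synthetic control weight (Abadie and L'Hour, 2021). Ferman (2021) showed that such weights spread out and reproduce the factor loadings when there are many controls. Slawski and Hein (2013) studied the regularizing effect of nonnegativity, and Arkhangelsky et al. (2021) used simplex weights with a ridge penalty. We need the weights to first order, including their number and their correlation with the data. Averaging over alternatives and computing a second moment is a standard route to lower bounds, used for covariance testing by Cai and Ma (2013). We use it to find the conditional law of the labels given the pooled sample, in a regime where the labeled data are far from the null. Tests designed specifically for covariances or for strong spikes also exist (Li and Chen, 2012; Aoshima and Yata, 2018). The Delaunay weighted test estimates neither the factors nor their number.

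Section 2 sets up the model and Section 3 describes the test. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the supplementary material that follows.

## 2 Factor Model and Direction Alternatives

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The standard normal density, distribution function, upper tail and upper $\alpha$-quantile are $\varphi$, $\Phi$, $\bar\Phi$ and $z_\alpha$.

Let the labels $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ be uniform on the vectors in $\{\pm1\}^n$ with sum zero. This amounts to listing two samples of size $n/2$ in random order. Given $\epsilon$, the pooled sample $\mathbb Z$ consists of
$$
\mathbf z_i=(\Lambda^{1/2}f_i,\ \Sigma^{1/2}\xi_i)\in\mathbb R^{r+d},\qquad f_i\sim N(0,I_r),\quad \xi_i\sim N(0,\ I_d+\epsilon_i\sqrt\theta\,RAR^{\mathsf T}),\tag{1}
$$
with all $f_i$ and $\xi_i$ independent. The $f_i$ are nuisance factors, and the second block is the bulk. The orthogonal matrix $R$ orients the alternative. The null hypothesis is $H_0:\theta=0$, and $\mathrm E_0$ denotes expectation under it. The test does not know the splitting of the coordinates.

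All parameters may depend on $n$. For fixed $\eta\in(0,1/2)$ and $K\ge1$, we assume throughout:

- **(C1)** $d^{1/2+\eta}\le n\le d^{2-\eta}$ and $0\le r=o(\log n)$.
- **(C2)** $\Lambda$ and $\Sigma$ are positive definite, $\operatorname{tr}\Sigma=d$ and $\|\Sigma\|\le K$.
- **(C3)** $A$ is symmetric, $\operatorname{tr}A=0$, $\operatorname{tr}A^2=d$ and $\|A\|\le K$.

There is no bound on $\Lambda$. When $\Sigma=I_d$ and the spectrum of $A$ is symmetric, the two covariance matrices have the same eigenvalues and differ only in their principal directions. The Euclidean direction alternative of Gu, Tan and Yin (2024) has this form, up to scale, with $r=0$.

## 3 Delaunay Weighted Test

### 3.1 Delaunay Weight

For $0\le\kappa\le n^{1-\eta}\sqrt d$, let $\gamma_i=(\gamma_{ij})_{j\ne i}$ minimize
$$
\Big|\mathbf z_i-\sum_{j\ne i}w_j\mathbf z_j\Big|^2+\kappa|w|^2\tag{2}
$$
over probability vectors $w$. Ties are broken by minimizing $\sum_jw_j|\mathbf z_i-\mathbf z_j|^2$. Put $\Gamma=(\gamma_{ij})$, with zero diagonal.

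For $\kappa=0$, this is the Delaunay weight matrix of Gu, Tan and Yin (2024), computed in the ambient space without dimension reduction. This is our main case. A positive $\kappa$ gives a ridge version covered by the same proofs.

The results are expressed through
$$
m=\frac{d+\kappa}{\|\Sigma\|_F},\qquad t=\sqrt{2\log(n/m)},\qquad k=mt,\qquad \omega=\frac{d}{\operatorname{tr}\Sigma^2},
$$
and through the reciprocity of the weights,
$$
\varrho_n=\frac{\sum_{i,j}\gamma_{ij}\gamma_{ji}}{\sum_{i,j}\gamma_{ij}^2}\in[0,1].
$$

### 3.2 Test Statistic and Permutation Test

The Delaunay weighted statistic is $T_{\rm DW}=n^{-1}\sum_{i\ne j}\gamma_{ij}I(\epsilon_i=\epsilon_j)$. Given $\mathbb Z$, it is an increasing affine function of
$$
Q=\sum_{i<j}W_{ij}\epsilon_i\epsilon_j,\tag{3}
$$
where $W$ is the multiple of $\Gamma+\Gamma^{\mathsf T}$ with $\sum_{i<j}W_{ij}^2=1$.

More generally, a *weighted graph test* uses (3) with any symmetric nonnegative matrix $W=W(\mathbb Z)$ having zero diagonal and this normalization. It rejects when the upper-tail permutation $p$-value is at most $\alpha\in(0,1)$. The number of random permutations tends to infinity.

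We denote the power by $\mathrm{Pow}_n(R)$, and write $o_R(1)$ for a term that tends to zero in probability when $R$ is Haar distributed. If $\Sigma=I_d$ and $W$ is invariant under rotations of the data, the power does not depend on $R$. In that case $o_R(1)$ is an ordinary $o(1)$.

## 4 Theoretical Analysis

We begin with general weighted graphs. The signal is carried by
$$
J_{ij}=\frac{(\xi_i^{\mathsf T}\xi_j)^2}{d}-\frac{|\xi_i|^2|\xi_j|^2}{d^2},\qquad i\ne j,
$$
which measures how closely two bulk vectors are aligned.

**Theorem 1.** *Let $\vartheta\ge\theta$ satisfy $n^{-1+c}\le\vartheta\le(n+d)^{-1/2}n^{-c}$ for some $c>0$. Suppose that under $H_0$, with probability tending to one,*
$$
\|W\|\le n^{-c},\qquad \vartheta|W\mathbf 1|^2\le n^{-c},\qquad \vartheta\,\mathbf 1^{\mathsf T}W\mathbf 1\le n^{o(1)}.\tag{4}
$$
*Then the weighted graph test satisfies*
$$
\mathrm{Pow}_n(R)=\mathrm E_0\Phi(b_n-z_\alpha)+o_R(1),\qquad b_n=\frac\theta2\sum_{i<j}W_{ij}J_{ij}.
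$$

The proof is in Sections S1 and S2. The first two conditions in (4) limit hubs, and the third is a sparsity condition. No locality or smoothness of $W$ is required, and the power reduces to a calculation under the null. The next theorem carries out that calculation for the Delaunay weight.

**Theorem 2.** *Under $H_0$, the following hold for every sequence $\Lambda$.*

*(a) For each fixed $i$, the vector $\gamma_i$ has $\{1+o_P(1)\}k$ nonzero entries. With $g_{ij}=\xi_i^{\mathsf T}\Sigma\xi_j/\|\Sigma\|_F$, there are $\beta_i\in\mathbb R^r$ and $\tau_i$ such that $|\beta_i|=o_P(1)$, $\tau_i/t=1+o_P(1)$ and*
$$
\sum_{j\ne i}\big\{\gamma_{ij}-m^{-1}(g_{ij}+\beta_i^{\mathsf T}f_j-\tau_i)_+\big\}^2=o_P(1/k).
$$

*(b) $\sum_{i,j}\gamma_{ij}^2=\{2+o_P(1)\}n/k$ and $\sum_{i\ne j}\gamma_{ij}J_{ij}=\{1+o_P(1)\}n\omega t^2$.*

*(c) With probability tending to one, $|\Gamma^{\mathsf T}\mathbf 1|^2\le n^{1+o(1)}(n/m)^{6/13}$ and $\|\Gamma\|^2\le (n/m)^{3/4}$.*

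*(d) Suppose $r$ is fixed and $\Lambda(\Lambda+t^{-1}\|\Sigma\|_FI_r)^{-1}\to H$. Then $\varrho_n$ converges in probability to*
$$
\varrho(H)=\mathrm E\big[e^{\min(\chi,\chi')}\,(1+|\chi-\chi'|/2)\big].
$$
*Here $\chi=f^{\mathsf T}Hf'-|Hf|^2/2$ and $\chi'=f^{\mathsf T}Hf'-|Hf'|^2/2$, for independent $f,f'\sim N(0,I_r)$. We have $\varrho(H)=1$ if $r=0$ or $H=0$, and $\varrho(H)<1$ otherwise.*

The proof is in Section S3. Part (a) explains the role of direction. A nearest neighbor has to be close to $\mathbf z_i$ in the factor coordinates. The Delaunay neighbors only have to match those coordinates on average, and the small tilt $\beta_i$ is enough for this. They can therefore still be selected by their alignment with $\mathbf z_i$ in the bulk.

Our main result follows.

**Theorem 3.** *Put*
$$
\lambda_n=\tfrac14\,\theta\,\omega\,t^2\sqrt{nk},
$$
*and assume that the alternative is local, in the sense that $\lambda_n\le n^{o(1)}$. For every sequence $\Lambda$, the Delaunay weighted test satisfies*
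$$
\mathrm{Pow}_n(R)=\mathrm E_0\,\Phi\Big(\lambda_n\sqrt{\frac{2}{1+\varrho_n}}-z_\alpha\Big)+o_R(1).
$$
*In particular, up to $o_R(1)$, the power lies between $\Phi(\lambda_n-z_\alpha)$ and $\Phi(\sqrt2\lambda_n-z_\alpha)$. In the setting of Theorem 2(d), if $\lambda_n\to\lambda\in(0,\infty)$, the limiting power is*
$$
\Phi\Big(\lambda\sqrt{2/\{1+\varrho(H)\}}-z_\alpha\Big).
$$
*It equals $\Phi(\lambda-z_\alpha)$ without factors and is strictly larger when $H\ne0$.*

The proof is in Section S4. For $\kappa=0$, the local scale is $\theta\asymp n^{-1/2}d^{-1/4}(\log n)^{-5/4}$. Factors help because they make the weights less symmetric, which reduces the permutation variance and leaves the drift unchanged.

The last theorem shows what other tests can do. The $k'$-NN test is the weighted graph test on the symmetrized $k'$-nearest neighbor graph (Schilling, 1986).

**Theorem 4.** *In (a) and (b), let $\Sigma=I_d$ and $\theta\le n^{-1/2+o(1)}d^{-1/4}$.*

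*(a) If $r=0$ and $1\le k'\le d^{1/2-\eta}$, the power of the $k'$-NN test tends to $\alpha$.*

*(b) If $r=2$ and $\Lambda=\ell I_2$ with $\ell\ge n^{1+\eta}$, the same holds for every sequence $1\le k'\le n^{1-\eta}$.*

*(c) Let $r\ge1$ and $\Lambda=\ell I_r$ with $\ell\ge n^{10}d$. Every level-$\alpha$ test that uses only the labels and the ordering of the pairwise distances has power at most $\alpha+o(1)$, for all $R$ and all $\theta<K^{-2}$.*

*(d) If $n\theta\to0$, every level-$\alpha$ test has Haar-averaged power at most $\alpha+o(1)$.*

The proof is in Section S5. Take $\Sigma=I_d$ and $\theta=n^{-1/2}d^{-1/4}$. The original Delaunay weighted test then has power tending to one in each of the settings (a)–(c).

Part (b) includes factors of variance of order $d$ when $n\le d^{1/(1+\eta)}$. Part (c) covers every statistic computed from labeled nearest neighbor graphs or minimum spanning trees, including the generalized edge-count test.

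Part (d) is the rate of Cai and Ma (2013) in the present model. With $\kappa=n^{1-\eta}\sqrt d$, Theorem 3 gives $\lambda_n\asymp\theta n^{1-\eta/2}(\log n)^{5/4}$. The ridge version thus comes within a factor $n^{\eta/2}$ of that rate for every $\Lambda$, and $\eta$ can be taken arbitrarily small.

## 5 Discussions

In model (1), the directional advantage of the Delaunay weight is real and can be computed exactly. The weights are themselves determined by the distance matrix. What distinguishes them from neighbor graphs is that they combine many distances to form convex combinations, and so cancel nuisance variation.

The results have limits. They concern Gaussian data, equal sample sizes and dense local alternatives, and they do not cover a preliminary manifold learning step. Theorem 4(a)–(c) says nothing about kernel tests. Without factors, we do not claim an advantage over nearest neighbor tests with more than $\sqrt d$ neighbors.

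Three questions remain. First, some bound on the number of factors is needed for the mechanism to work. When $r$ is a large multiple of $\log n$, every $f_i$ lies outside the convex hull of the others with high probability, and for $\Lambda=\ell I_r$ the weights depend only on the factors in the limit $\ell\to\infty$. The critical constant is unknown. Second, it would be useful to choose $\kappa$ from the unlabeled data. Third, the analysis should be extended to nuisance variation along a curved manifold.

---

# Supplementary Material

An event is *overwhelming* if its probability is $1-O(n^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\zeta Y$ overwhelmingly for each fixed $\zeta>0$, uniformly in the indices involved. Constants $C,c'>0$ may change from line to line and may depend on fixed moment orders.

Put $\epsilon_S=\prod_{i\in S}\epsilon_i$. For a symmetric matrix $\Omega$, let $\operatorname{haf}\Omega_S$ be the sum, over perfect matchings of $S$, of the products of the matched entries. It is $1$ for $S=\emptyset$ and $0$ for odd $|S|$.

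For balanced labels, $\mathrm E\epsilon_S=0$ when $|S|$ is odd, and $|\mathrm E\epsilon_S|=\binom{n/2}{j}/\binom n{2j}$ when $|S|=2j$. Since $\binom{n/2}{j}^2\le\binom n{2j}$,
$$
(\mathrm E\epsilon_S)^2\le\binom n{|S|}^{-1}.\tag{S1}
$$

## S1 The Labels Given the Pooled Sample

Let $R$ be Haar distributed. Consider one or two copies of model (1) that share $R$ and are otherwise independent. Let $n'\in\{n,2n\}$ be the total number of observations. Let $\Omega$ be the $n'\times n'$ matrix with zero diagonal and $\Omega_{ij}=\theta J_{ij}/2$.

**Lemma 1.** *Let $\vartheta$ be as in Theorem 1. The law of the unlabeled data is within $o(1)$ of its null law in total variation. With probability tending to one, $\|\Omega\|\le n^{-c'}$, $\max|\Omega_{ij}|\le n^{o(1)}\vartheta$ and, for each fixed $s$,*
$$
\max_{|S|=s}\big|\mathrm E(\epsilon_S\mid\mathbb Z)-\operatorname{haf}\Omega_S\big|\le n^{-c'}\vartheta^{s/2}.
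$$

*Proof.* The factors are independent of everything else and can be ignored. Norms $\|\cdot\|_q$ and the symbol $\prec$ refer to the null law.

**Step 1: an orthogonal expansion.** Put $\Delta=\sqrt\theta RAR^{\mathsf T}$. Let $\rho_\Delta$ be the density of $N(0,I+\Delta)$ relative to $N(0,I)$, and let $\rho^\pm_\Delta=(\rho_\Delta\pm\rho_{-\Delta})/2$. The likelihood ratio of the labeled data is $\sum_T\epsilon_T\Psi_T$, where
$$
\Psi_T=\mathrm E_R\prod_{i\in T}\rho_\Delta^-(\xi_i)\prod_{i\notin T}\rho_\Delta^+(\xi_i).
$$
With $\mu_T=\mathrm E\epsilon_T$, we therefore have
$$
\mathrm E(\epsilon_S\mid\mathbb Z)=L_S/L_\emptyset,\qquad L_S=\sum_T\mu_T\Psi_{S\triangle T},
$$
and $L_\emptyset$ is the likelihood ratio of the unlabeled data.

Let $\Delta'$ be an independent copy of $\Delta$. Gaussian integration gives $\langle\rho_\Delta,\rho_{\Delta'}\rangle=\det(I-\Delta\Delta')^{-1/2}$. Write $\det(I\mp\Delta\Delta')^{-1/2}=e^{V_0\pm V_1}$ and $h=e^{V_0}\cosh V_1$. Then
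$$
\langle\rho^+_\Delta,\rho^+_{\Delta'}\rangle=h,\qquad\langle\rho^-_\Delta,\rho^-_{\Delta'}\rangle=h\tanh V_1,\qquad\langle\rho^+_\Delta,\rho^-_{\Delta'}\rangle=0.
$$
Hence the $\Psi_T$ are orthogonal, and $\|\Psi_T\|_2^2=\mathrm E[h^{n'}\tanh^{|T|}V_1]$.

Expanding the log-determinants gives
$$
V_1=\theta X/2+O(d\theta^3),\qquad V_0=\theta^2Y/4+O(d\theta^4).\tag{S2}
$$
Here $X=\operatorname{tr}(AUAU^{\mathsf T})$ and $Y=\operatorname{tr}\{(AUAU^{\mathsf T})^2\}$, for a Haar matrix $U$ that may be taken in $SO(d)$. The matrix $UAU^{\mathsf T}$ is centered and isotropic among traceless symmetric matrices. This gives $\mathrm EX=0$ and $\mathrm EY=d(d-2)/\{(d+2)(d-1)\}$.

Both $X$ and $Y$ are $C\sqrt d$-Lipschitz in $U$ for the Frobenius norm. An $L$-Lipschitz function on $SO(d)$ deviates from its mean by more than $x$ with probability at most $2e^{-c'dx^2/L^2}$ (Meckes, 2019, Chapter 5). Thus $\Xi=1+X^2+|Y|$ satisfies $\mathrm Ee^{c'\Xi}\le C$. Since $d\vartheta^2\le1$,
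$$
|V_1|\le C\vartheta\,\Xi^{1/2},\qquad|\log h|\le C\vartheta^2\Xi,\qquad|\tanh V_1-\theta X/2|\le Cd\vartheta^3\Xi^{3/2}.\tag{S3}
$$

**Step 2: the leading term.** The Hermite component of $\rho_\Delta$ of degree $2j$ is homogeneous of degree $j$ in $\Delta$. For $j=1$ it is $\xi^{\mathsf T}\Delta\xi/2$, and the components of odd degree vanish. For $|S|=s$, the component of $\Psi_S$ of degree $2s$ is therefore
$$
P_S=\mathrm E_R\prod_{i\in S}\tfrac12\xi_i^{\mathsf T}\Delta\xi_i,\qquad\|P_S\|_2^2=\mathrm E(\theta X/2)^s .
$$
By (S3) and $n\vartheta^2\to0$,
$$
\|\Psi_S-P_S\|_2^2=\mathrm E\big[h^{n'}\tanh^sV_1-(\theta X/2)^s\big]\le C(n+d)\vartheta^{s+2}.
$$

Next, $\|L_S-\Psi_S\|_2^2=\sum_{T\ne\emptyset}\mu_T^2\|\Psi_{S\triangle T}\|_2^2$. Group the sets $T$ by $u=|T\cap S|$ and $j=|T\setminus S|$. By (S1), applied within each copy, the sum of $\mu_T^2$ over a group is at most $2^s(u+j+1)\{(u+j)/n\}^u$. The factor $u+j+1$ counts the ways of dividing $|T|$ between two copies.

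A group with $j\le s+5$ contributes at most $C\vartheta^s(n\vartheta)^{-u}\vartheta^j$, and here $u+j\ge1$. For the remaining groups we use $|\tanh V_1|^{s-u+j}\le|V_1|^{s+5}$. Together they contribute at most $Cn^2\vartheta^{s+5}\le C\vartheta^{s+1}$. Consequently,
$$
\|L_S-P_S\|_2\le Cn^{-c'}\vartheta^{s/2}.\tag{S4}
$$
The case $S=\emptyset$ proves the total variation claim.

**Step 3: uniformity in $S$.** Fix $q>2$ and put $x=(q-1)^{-1/2}$. The Ornstein–Uhlenbeck operator $T_x$, which multiplies Hermite components of degree $j$ by $x^j$, is a contraction from $L^2$ to $L^q$ (Nelson, 1973). It maps $\rho_\Delta$ to $\rho_{x^2\Delta}$.

Thus $L_S-P_S$ is the image under $T_x$ of the same function at parameter $(q-1)^2\theta$. It follows that (S4) holds in every $L^q$, with the same exponent $c'$. Markov's inequality and a union bound give
$$
\max_{|S|=s}|L_S-P_S|\prec n^{-c'}\vartheta^{s/2}.
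$$

**Step 4: evaluation of $P_S$.** Put $\phi_i=\xi_i\xi_i^{\mathsf T}-|\xi_i|^2I/d$. Then $\xi_i^{\mathsf T}\Delta\xi_i=\operatorname{tr}(\Delta\phi_i)$ and $\operatorname{tr}(\phi_i\phi_j)=dJ_{ij}$. The orthogonal Weingarten formula (Collins and Śniady, 2006) states that
$$
\mathrm E_R\prod_{i\in S}\operatorname{tr}(RAR^{\mathsf T}\phi_i)=\sum_{\pi,\pi'}\mathrm{Wg}(\pi,\pi')\operatorname{tr}_\pi(A)\operatorname{tr}_{\pi'}(\phi).
$$
The sum is over pairings of the $2s$ matrix indices. Each pairing contracts the $s$ matrices into a product of traces over cycles, and $\mathrm{Wg}(\pi,\pi')=d^{-s}\{I(\pi=\pi')+O(1/d)\}$.

Cycles of length one vanish on both sides. A cycle of length $j\ge2$ gives $\operatorname{tr}A^j=O(d)$. It also gives $\operatorname{tr}(\phi_{i_1}\cdots\phi_{i_j})\prec d^{j/2}$, by expanding the product and using $\xi_i^{\mathsf T}\xi_l\prec\sqrt d$ for $i\ne l$.

Hence all terms are $O_\prec(d^{-1/2})$ except those in which $\pi=\pi'$ and every cycle has length two. Each perfect matching of $S$ arises from $2^{s/2}$ such pairings. Therefore
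$$
P_S=\operatorname{haf}\Omega_S+O_\prec(d^{-1/2}\theta^{s/2}).
$$
Since $J_{ij}\prec1$, dividing $L_S$ by $L_\emptyset$ proves the moment claim.

**Step 5: the norm of $\Omega$.** We use Theorem 5.62 of Vershynin (2012). If $\hat\phi_1,\dots,\hat\phi_{n'}$ are independent unit vectors in dimension $N\ge n'$, and each $\sqrt N\hat\phi_i$ is isotropic, then
$$
\mathrm E\big\|(\langle\hat\phi_i,\hat\phi_j\rangle)_{i,j}-I\big\|\le C\Big\{\log n'\cdot\mathrm E\max_i\sum_{j\ne i}\langle\hat\phi_i,\hat\phi_j\rangle^2\Big\}^{1/2}.
$$
Take $\hat\phi_i=\phi_i/\|\phi_i\|_F$ in the space of traceless symmetric matrices. Its dimension is $N=d(d+1)/2-1\ge2n$, and isotropy follows from rotation invariance. We have $\|\phi_i\|_F\sim d$ and $\langle\hat\phi_i,\hat\phi_j\rangle\prec1/d$. Thus $\|\Omega\|\le\theta n^{1/2+o(1)}\le n^{-c'}$ with probability tending to one.

All these events transfer to the alternative by the total variation claim. ∎

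## S2 Proof of Theorem 1

**Lemma 2.** *Let $W$ and $\Omega$ be deterministic symmetric matrices with zero diagonal, and let $\sum_{i<j}W_{ij}^2=1$. Suppose that $\bar W=(|W_{ij}|)$ satisfies (4), that $\|\Omega\|\le n^{-c'}$, and that $\max|\Omega_{ij}|\le n^{o(1)}\vartheta$. Let $\epsilon$ be random signs such that, for each fixed $s$,*
$$
\max_{|S|=s}|\mathrm E\epsilon_S-\operatorname{haf}\Omega_S|\le Cn^{-c'}\vartheta^{s/2}.
$$
*Then $Q-b$ converges in law to $N(0,1)$, where $b=\sum_{i<j}W_{ij}\Omega_{ij}$.*

*Proof.* Call a term negligible if it is at most a fixed negative power of $n$. Note that $|b|\le n^{o(1)}$.

Expand $\mathrm EQ^q$ as a sum over $q$-tuples of edges, and group the tuples by the shape of their multigraph. If there are $2j$ vertices of odd degree, the expectation of the signs is at most $n^{o(1)}\vartheta^j$ in absolute value.

Decompose each component into open trails that pair its odd vertices, or into one closed trail if it has none. Replacing $W$ by $\bar W$ and dropping all further constraints on the vertices gives an upper bound. In this bound the trails contribute as follows.

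- An open trail of length one contributes $\vartheta\mathbf 1^{\mathsf T}\bar W\mathbf 1\le n^{o(1)}$.
- An open trail of length $l\ge2$ contributes $\vartheta\mathbf 1^{\mathsf T}\bar W^l\mathbf 1\le\vartheta|\bar W\mathbf 1|^2\le n^{-c}$.
- A closed trail of length $l\geq 2$ contributes $\operatorname{tr}\bar W^l\le2\|\bar W\|^{l-2}$.

The open trails have distinct endpoints. So a shape is negligible unless each component is a single edge or a double edge.

There are $\binom qj(q-j-1)!!$ patterns with $j$ single edges and $(q-j)/2$ double edges. In each pattern, replace the expectation of the signs by the hafnian, at negligible cost.

We may also drop the requirement that the edges be vertex disjoint. An intersection of two single edges, of a single and a double edge, or of two double edges contributes at most a constant multiple of
$$
\vartheta^2|\bar W\mathbf 1|^2,\qquad\vartheta\,\mathbf 1^{\mathsf T}\bar W\mathbf 1\,\|\bar W\|^2,\qquad\text{or}\qquad\|\bar W\|^2,
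$$
respectively. The other factors are at most $n^{o(1)}$.

Each double edge now sums to one. In the hafnian, the matching that joins the two ends of every single edge gives $b^j$. Any other matching gives a product of traces $\operatorname{tr}\{(W\Omega)^l\}$ with at least one $l\ge2$. For such $l$,
$$
|\operatorname{tr}\{(W\Omega)^l\}|\le\|W\Omega\|_F^2\|W\Omega\|^{l-2}\le2\|\Omega\|^2,
$$
which is negligible.

Thus $\mathrm EQ^q$ differs negligibly from the $q$th moment of $N(b,1)$. Since $|b|\le n^{o(1)}$, the moments of $Q-b$ converge to those of $N(0,1)$. ∎

*Proof of Theorem 1.* For permuted labels, (S1) and $n\vartheta\ge n^c$ allow us to apply Lemma 2 with $\Omega=0$, conditionally on $\mathbb Z$. The permutation $p$-value is therefore $\bar\Phi(Q)+o_P(1)$.

For the true labels and Haar $R$, Lemmas 1 and 2 show that $Q-b_n$ is asymptotically standard normal given $\mathbb Z$. As the law of $\mathbb Z$ is close to its null law in total variation,
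$$
\mathrm E_R\mathrm{Pow}_n(R)=\mathrm E_0\Phi(b_n-z_\alpha)+o(1).
$$

Now take two copies sharing $R$. Apply the lemmas to the block diagonal matrices $x_1W^{(1)}\oplus x_2W^{(2)}$ with $x_1^2+x_2^2=1$. The two centered statistics are asymptotically independent standard normal variables given the unlabeled data, and the two pooled samples are independent under the null. The probability that both tests reject is thus
$$
\mathrm E_R\mathrm{Pow}_n(R)^2=\{\mathrm E_0\Phi(b_n-z_\alpha)\}^2+o(1).
$$
So the variance of $\mathrm{Pow}_n(R)$ tends to zero. ∎

## S3 Proof of Theorem 2

We work under $H_0$. Put $p=m/n=e^{-t^2/2}$, so that $p\le2n^{-\eta}$ and $t^2\asymp\log n$. Define
$$
\bar\Sigma=\Sigma/\|\Sigma\|_F,\quad\bar\Lambda=\Lambda/\|\Sigma\|_F,\quad e_j=\bar\Sigma^{1/2}\xi_j,\quad y_j=(f_j,\xi_j),\quad m_0=\operatorname{tr}\bar\Sigma.
$$
Then $m\ge m_0\asymp\sqrt d$, $\|\bar\Sigma\|\le K/\sqrt d$ and $\omega=m_0^2/d$. Let $G=(e_j^{\mathsf T}e_l)_{j,l}-m_0I$. Its off-diagonal entries are the $g_{jl}$.

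### S3.1 Two Uniform Bounds

For a standard Gaussian vector $\xi$,
$$
|\xi^{\mathsf T}\bar\Sigma\xi-m_0|\le2\sqrt x+2\|\bar\Sigma\|x
$$
with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000). For a unit vector $v$, the form $v^{\mathsf T}Gv$ has the same law as $\xi^{\mathsf T}\bar\Sigma\xi-m_0$. Take $x=|T|\log^2n$ and a union bound over index sets $T$ and $1/4$-nets. This gives, simultaneously for all $T$,
$$
\|G_{TT}\|\prec\sqrt{|T|}+|T|/\sqrt d.\tag{S5}
$$
In particular, $\max|G_{jl}|\prec1$.

Fix $i$, condition on $y_i$, and let $\mathcal V=\mathbb R^r\oplus\operatorname{span}(\xi_i,\bar\Sigma\xi_i)$. Call $P$ *admissible* if it is a product of at most three functions $v^{\mathsf T}y-x$, with $v\in\mathcal V$, $|v|\le1$ and $|x|\le\log n$. Uniformly over admissible $P$, unit vectors $a\in\mathcal V$ and $u\in\mathbb R$,
$$
\sum_{j\ne i}P(y_j)I(a^{\mathsf T}y_j>u)=n\,\mathrm E\{P(y)I(a^{\mathsf T}y>u)\}+O_\prec\big(1+\sqrt{n\bar\Phi(u)}\big),\tag{S6}
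$$
where $y$ is standard Gaussian.

To see this, use the relative Vapnik–Chervonenkis inequality (Bousquet et al., 2004). For a class of sets of VC dimension $\mathsf v$, with probability at least $1-e^{-x}$, every count differs from its mean $\mathsf m$ by at most $C(\sqrt{\mathsf mx'}+x')$, where $x'=x+\mathsf v\log n$. Apply this with $x=\log^2n$ to the sets $\{a^{\mathsf T}y>u,\ \pm P(y)>x_0\}$, whose VC dimension is $O\{(r+2)^3\}$, and integrate over $x_0>0$. The range $x_0>(2\log n)^3$ is negligible, because the projections on $\mathcal V$ overwhelmingly have norm at most $\log n$.

### S3.2 A Bound for All Rows

Drop the row index from $\gamma=\gamma_i$. After division by $\|\Sigma\|_F$ and removal of a constant, the objective (2) is
$$
\Big|\bar\Lambda^{1/2}\Big(f_i-\sum_jw_jf_j\Big)\Big|^2-2\sum_jw_jg_{ij}+w^{\mathsf T}Gw+m|w|^2.\tag{S7}
$$
Let $h_i$ be the smallest number of the other $f_j$ in a closed halfspace containing $f_i$, with $h_i=n-1$ if $r=0$. By (S6), $h_i\ge n\bar\Phi(|f_i|)/2-O_\prec(1)$.

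If $h_i\ge1$, some probability vector $w^*$ with entries at most $1/h_i$ satisfies $\sum_jw_j^*f_j=f_i$. Otherwise a linear functional would be larger at $f_i$ than the average of its $h_i$ largest values at the other points, contradicting the definition of $h_i$.

Comparing $\gamma$ with $w^*$ in (S7) gives $m|\gamma|^2\le m/h_i+6\max|G_{jl}|$. Since also $|\gamma|\le1$,
$$
|\gamma_i|^2\prec\min\Big\{1,\frac1{n\bar\Phi(|f_i|)}\Big\}+\frac1m.\tag{S8}
$$
This bound does not involve $\Lambda$.

Call row $i$ *regular* if $|f_i|^2\le0.3t^2$. Regular rows satisfy $|\gamma_i|^2\prec1/m$. Because $r=o(\log n)$, a chi-squared tail bound shows that a row is irregular with probability at most $p^{0.3}n^{o(1)}$.

For fixed $\zeta\in(0,1)$, we have $\min(1,x)\le x^{1-\zeta}$ and $\bar\Phi(x)\ge c_\zeta e^{-(1+\zeta)x^2/2}$ for $x\ge0$. So the sum over $i$ of the first term in (S8) has expectation at most
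$$
C_\zeta n^\zeta\,\mathrm Ee^{(1-\zeta^2)|f_i|^2/2}=C_\zeta n^\zeta\zeta^{-r}=n^{\zeta+o(1)}.
$$
Split $\Gamma=\Gamma_{\rm reg}+\Gamma_{\rm irr}$ by rows, and let $n_{\rm irr}$ be the number of irregular rows. With probability tending to one,
$$
n_{\rm irr}\le n^{1+o(1)}p^{0.3},\qquad\|\Gamma_{\rm irr}\|_F^2\le n^{o(1)}p^{-0.7}.\tag{S9}
$$

### S3.3 Regular Rows

In this subsection, $o(1)$ and $\sim$ hold overwhelmingly and uniformly over regular rows. Put
$$
\beta=\bar\Lambda\Big(f_i-\sum_j\gamma_jf_j\Big),\qquad\bar e=\sum_j\gamma_je_j,\qquad\nu_j=(G\gamma)_j=e_j^{\mathsf T}\bar e-m_0\gamma_j.
$$
The optimality conditions for (S7) give a number $\tau$ such that
$$
m\gamma_j=(g_{ij}+\beta^{\mathsf T}f_j-\tau-\nu_j)_+=\{\sigma(a^{\mathsf T}y_j-u)-\nu_j\}_+.\tag{S10}
$$
Here $\sigma=|(\beta,\bar\Sigma\xi_i)|$, $a=(\beta,\bar\Sigma\xi_i)/\sigma\in\mathcal V$ and $u=\tau/\sigma$. Note that
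$$
\sigma^2=|\beta|^2+1+O_\prec(d^{-1/2}),\qquad|\bar e|^2=\gamma^{\mathsf T}G\gamma+m_0|\gamma|^2\prec1,\qquad\max_j|\nu_j|\prec1.
$$
In particular, $\sigma\ge1/2$.

**Step 1: the errors $\nu_j$.** Let $S$ be the support of $\gamma$ and let $s=|S|$. Since $s\ge|\gamma|^{-2}$, we have $m\prec s$. We claim that, simultaneously for all $|T|\le3s$,
$$
\sum_{j\in T}\nu_j^2\prec s/\sqrt d.\tag{S11}
$$
If $s\le d$, the left side is at most $\|G_{T\cup S,T\cup S}\|^2|\gamma|^2\prec s/m$, by (S5). If $s>d$, it is at most
$$
2(m_0+\|G_{TT}\|)|\bar e|^2+2m_0^2|\gamma|^2\prec s/\sqrt d.
$$

Put $\delta=d^{-1/6}$. By (S11), only $O_\prec(s\delta)$ indices have $|\nu_j|>\delta$. Apart from these indices, $S$ contains $\{j:a^{\mathsf T}y_j>u+2\delta\}$ and is contained in $\{j:a^{\mathsf T}y_j>u-2\delta\}$.

By (S6), the second inclusion forces $u\le\sqrt{2\log n}+1$. In that range the Gaussian hazard rate is $O(\sqrt{\log n})$. The two inclusions and (S6) then give
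$$
s\sim M:=n\bar\Phi(u).
$$

**Step 2: the threshold.** Let $w_j=\sigma(a^{\mathsf T}y_j-u)_+/m$. By (S6), its support also has size $\sim M$. From (S10) and (S11),
$$
|\gamma-w|\prec\frac{\sqrt M}{m}d^{-1/4},\qquad\sum_j|\gamma_j-w_j|\prec\frac Mmd^{-1/4}.\tag{S12}
$$
At least $M/2$ indices satisfy $a^{\mathsf T}y_j>u+1/\log n$. Hence
$$
\frac{\sigma M}{2m\log n}\le\sum_jw_j\le1+O_\prec\Big(\frac Mmd^{-1/4}\Big).
$$
It follows that $\sigma M\prec m$. Together with $m\prec M$, this yields
$$
\sigma\prec1,\qquad M=mn^{o(1)},\qquad u\sim t,\qquad\max_j\gamma_j\prec1/m.
$$

**Step 3: moments of the weights.** By (S6) and (S12), every admissible $P$ of degree at most two satisfies
$$
\sum_j\gamma_jP(y_j)=\frac{\sigma n}{m}\mathrm E\{(a^{\mathsf T}y-u)_+P(y)\}+O_\prec(d^{-1/4}).\tag{S13}
$$
Put $\psi_j(u)=\int_u^\infty(x-u)^j\varphi(x)\,dx\sim j!\,\bar\Phi(u)/u^j$. Taking $P=1$ gives
$$
\sigma n\psi_1(u)\sim m,\qquad M\sim k/\sigma.\tag{S14}
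$$
Applying (S6) to $(a^{\mathsf T}y-u)^2$, and using (S12), gives
$$
|\gamma|^2\sim\sigma^2n\psi_2(u)/m^2\sim2\sigma/k.\tag{S15}
$$

Since $\mathrm E\{(a^{\mathsf T}y-u)_+y\}=a\bar\Phi(u)$, linear functions $P$ give
$$
\sum_j\gamma_jf_j=\frac Mm\beta+O_\prec(d^{-1/4}).\tag{S16}
$$
The definition of $\beta$ implies $\beta^{\mathsf T}(f_i-\sum_j\gamma_jf_j)\ge0$, for every $\Lambda$. By (S14) and (S16), we obtain
$$
|\beta|/\sigma\le|f_i|/t+o(1),\qquad1-o(1)\le\sigma\le(1-|f_i|^2/t^2)^{-1/2}+o(1).\tag{S17}
$$

Finally, take $P(y)=(v^{\mathsf T}y)^2$ with $v=(0,\xi_i/|\xi_i|)$. Under the Gaussian law weighted by $(a^{\mathsf T}y-u)_+$, the coordinate $a^{\mathsf T}y$ is $u+O(1/u)$ in mean square. The coordinates orthogonal to $a$ remain standard normal. Moreover,
$$
a^{\mathsf T}v=\frac{\xi_i^{\mathsf T}\bar\Sigma\xi_i}{\sigma|\xi_i|}\sim\frac{\sqrt\omega}{\sigma}.
$$
Therefore
$$
\sum_j\gamma_jJ_{ij}\sim\omega t^2/\sigma^2.\tag{S18}
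$$

### S3.4 Parts (a) and (b)

Since $\mathrm E|f_i|^2/t^2=r/t^2\to0$, (S17) shows that a given row is regular with probability tending to one, with $\sigma\to1$ and $|\beta|\to0$ in probability. Part (a) follows from (S12) and (S14).

On regular rows, $\sigma$ is bounded above and below. Averaging (S15) and (S18) therefore gives the two leading terms in (b). By (S9), irregular rows contribute $o_P(n/k)$ to the first sum. They contribute $O_\prec(n_{\rm irr})=o_P(n)$ to the second.

### S3.5 Part (c)

Fix distinct $i,i',l$, with rows $i$ and $i'$ regular. Solve the problems for these two rows after deleting observation $l$. Section S3.3 applies unchanged to the deleted sample. In this paragraph and the next, $\beta,\bar e,\tau$ refer to these solutions.

If $\gamma_{il}>0$ in the full problem, then
$$
v_i^{\mathsf T}y_l\ge\tau_i,\qquad v_i=(\beta_i,\ \bar\Sigma\xi_i-\bar\Sigma^{1/2}\bar e_i).
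$$
Indeed, under the reverse inequality, convexity of (S7) shows that every $w$ with $w_l>0$ is strictly worse than the deleted solution. The halfspace above is independent of $y_l$.

We have $|\bar\Sigma^{1/2}\bar e_i|\prec d^{-1/4}$ and $\xi_i^{\mathsf T}\bar\Sigma^2\xi_{i'}\prec d^{-1/2}$. So, overwhelmingly, $\tau_i/|v_i|\sim t$, and by (S17) the cosine of the angle between $v_i$ and $v_{i'}$ is at most $0.3+o(1)$. Adding the two normalized inequalities and using a Gaussian tail bound gives
$$
\Pr(i,i'\text{ regular},\ \gamma_{il}>0,\ \gamma_{i'l}>0)\le e^{-t^2/1.3}n^{o(1)}=p^{20/13}n^{o(1)}.
$$

Regular weights are $O_\prec(1/m)$. Hence
$$
\mathrm E|\Gamma_{\rm reg}^{\mathsf T}\mathbf 1|^2\le n^{o(1)}\big(n/m+n^3m^{-2}p^{20/13}\big)\le n^{1+o(1)}p^{-6/13}.
$$
By (S9),
$$
|\Gamma_{\rm irr}^{\mathsf T}\mathbf 1|^2\le n_{\rm irr}\|\Gamma_{\rm irr}\|_F^2\le n^{1+o(1)}p^{-0.4}.
$$
Markov's inequality now gives the first bound in (c). For the second, with probability tending to one,
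$$
\|\Gamma_{\rm reg}\|^4\le\sum_{i,i'\text{ regular}}(\gamma_i^{\mathsf T}\gamma_{i'})^2\le\max_{i\text{ regular}}|\gamma_i|^2\,|\Gamma_{\rm reg}^{\mathsf T}\mathbf 1|^2\le n^{o(1)}p^{-19/13}.
$$
Combine this with (S9), noting that $0.7<19/26<3/4$.

### S3.6 Part (d)

Fix $B>0$ and consider rows with $|f_i|\le B$. For these rows, $\sigma\to1$ and $M/m\sim t$. Substituting (S16) into the definition of $\beta$ gives
$$
(M/m)\beta=\bar\Lambda\{\bar\Lambda+(m/M)I\}^{-1}\{f_i+o(1)\}.
$$
Thus $t\beta=Hf_i+o(1)$ and $\sigma=1+|Hf_i|^2/(2t^2)+o(t^{-2})$.

Let $u_*$ solve $n\psi_1(u_*)=m$. By (S14) and $(\log\psi_1)'(u)\sim-u$, we have $u=u_*+o(1/t)$. Consequently, uniformly over $|f_i|,|f_j|\le B$,
$$
mw_{ij}=\Big(g_{ij}-u_*+\frac{\chi_{ij}+o(1)}{t}\Big)_+,\qquad\chi_{ij}=f_i^{\mathsf T}Hf_j-\tfrac12|Hf_i|^2.
$$

For bounded $\chi,\chi'$, the substitution $x=u_*+x'/t$ gives
$$
\int\Big(x-u_*+\frac\chi t\Big)_+\Big(x-u_*+\frac{\chi'}t\Big)_+\varphi(x)\,dx\sim\frac{\varphi(u_*)}{t^3}e^{\min(\chi,\chi')}(2+|\chi-\chi'|).
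$$
Also $n\varphi(u_*)\sim mt^2$.

Sandwich the $o(1)$ in the formula for $w_{ij}$ between $\pm\zeta$. Given $y_i$, the resulting bounds on $w_{ij}w_{ji}$ are independent over $j$ and are $O_\prec(m^{-2})$. The variable $g_{ij}$ is then centered normal with variance $1+O_\prec(d^{-1/2})$, and is independent of $f_j$. Apply Bernstein's inequality in $j$ and the law of large numbers in $i$, and let $\zeta\to0$. This gives, in probability,
$$
\frac k{2n}\sum_{i\ne j:\ |f_i|,|f_j|\le B}w_{ij}w_{ji}\to\mathrm E\big[e^{\min(\chi,\chi')}(1+|\chi-\chi'|/2)\,I(|f|,|f'|\le B)\big].
$$

By (S12) and the Cauchy–Schwarz inequality, we may replace $w$ by $\gamma$. By (S9), (S15) and the same inequality, the omitted pairs contribute at most $C\Pr(|f|>B)^{1/2}+o_P(1)$ on this scale. Let $B\to\infty$ and use (b) to obtain the limit of $\varrho_n$.

Finally,
$$
e^{\min(\chi,\chi')}(1+|\chi-\chi'|/2)\le(e^\chi+e^{\chi'})/2,
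$$
with equality only when $\chi=\chi'$. The right side has mean one. If $H\ne0$, then $\chi\ne\chi'$ almost surely, so $\varrho(H)<1$. ∎

## S4 Proof of Theorem 3

Take $\vartheta=\max\{\theta,(nm)^{-1/2}\}=n^{o(1)}(nm)^{-1/2}$. By (C1) and the bound on $\kappa$, it lies in the range required by Theorem 1.

We have $W=(\Gamma+\Gamma^{\mathsf T})/v$, where Theorem 2(b) gives
$$
v^2=(1+\varrho_n)\sum_{i,j}\gamma_{ij}^2=\{2+o_P(1)\}(1+\varrho_n)\,n/k.
$$
Use $\Gamma\mathbf 1=\mathbf 1$ and Theorem 2(c). Under $H_0$, with probability tending to one,
$$
\|W\|^2\le n^{o(1)}p^{1/4},\qquad\vartheta|W\mathbf 1|^2\le n^{o(1)}p^{1/26},\qquad\vartheta\mathbf 1^{\mathsf T}W\mathbf 1=2n\vartheta/v\le n^{o(1)}.
$$
Thus (4) holds. By Theorem 2(b) again,
$$
b_n=\frac\theta{2v}\sum_{i\ne j}\gamma_{ij}J_{ij}=\{1+o_P(1)\}\,\lambda_n\sqrt{\frac2{1+\varrho_n}}.
$$
Theorem 1 gives the power formula. The remaining claims follow from $0\le\varrho_n\le1$ and Theorem 2(d). ∎

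## S5 Proof of Theorem 4

For (a) and (b), put $m=\sqrt d$ and $\vartheta=\max\{\theta,(nm)^{-1/2}\}$. Let $\mathsf N$ be the adjacency matrix of the directed $k'$-NN graph. Then $W=(\mathsf N+\mathsf N^{\mathsf T})/v$ with $nk'\le v^2\le2nk'$. Both $\vartheta\mathbf 1^{\mathsf T}W\mathbf 1$ and $b_n$ are $O_\prec(\vartheta\sqrt{nk'})$. If $k'\le mn^{-c'}$, they tend to zero, and it suffices to check the first two conditions in (4).

**Part (a).** Under $H_0$, the neighbors of $i$ are the indices $j$ with the largest values of
$$
x_{ij}=\{\xi_i^{\mathsf T}\xi_j-(|\xi_j|^2-d)/2\}/\sqrt d.
$$
Condition on $\xi_i$ and rotate it onto the diagonal. Then $x_{ij}$ is a normalized sum of $d$ independent, identically distributed, subexponential variables, and overwhelmingly its variance is $3/2+o(1)$. In the same way, given $\xi_i$ and $\xi_{i'}$, the sum $x_{il}+x_{i'l}$ has variance $4+o(1)$.

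By Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII), these variables have Gaussian logarithmic tail asymptotics at levels of order $\sqrt{\log n}$. A binomial tail bound shows that, overwhelmingly, the $k'$th largest $x_{ij}$ is at least $\{1-o(1)\}\sqrt{3\log(n/k')}$. Hence
$$
\Pr(\mathsf N_{il}\mathsf N_{i'l}=1)\le(k'/n)^{3/2}n^{o(1)},\qquad\mathrm E|\mathsf N^{\mathsf T}\mathbf 1|^2\le(nk')^{3/2}n^{o(1)}.
$$
Also $\|\mathsf N\|^4\le k'|\mathsf N^{\mathsf T}\mathbf 1|^2$. So, with probability tending to one,
$$
\|W\|^4\le n^{o(1)}\sqrt{k'/n},\qquad\vartheta|W\mathbf 1|^2\le n^{o(1)}\sqrt{k'/m}.
$$
Theorem 1 applies and gives limiting power $\alpha$.

**Part (b).** Let $\mathsf N^f$ be the $k'$-NN matrix of the factors alone. Under $H_0$,
$$
|\mathbf z_i-\mathbf z_j|^2/\ell=|f_i-f_j|^2+2d/\ell+O_\prec(\sqrt d/\ell).
$$
Given $f_i$, the variables $|f_i-f_j|^2$ are independent, with density at most $1/2$. Every interval of length $x$ therefore contains $O_\prec(1+nx)$ of them.

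It follows that, for some $c_0>0$, each row of $\mathsf N-\mathsf N^f$ overwhelmingly has at most $k''=\lceil mn^{-c_0}\rceil$ nonzero entries. Moreover, $\mathsf N$ is contained in the $(k'+k'')$-NN graph of the factors. Covering the plane by six cones of angle $\pi/3$ shows that its in-degrees are at most $6(k'+k'')$.

If $k'\le mn^{-c_0/2}$, these bounds give $\|W\|^2\le Cm/n$ and $|W\mathbf 1|^2\le Cm$. Theorem 1 then applies.

If $k'>mn^{-c_0/2}$, let $Q'=\sum_{i\ne j}(\mathsf N-\mathsf N^f)_{ij}\epsilon_i\epsilon_j$. Use Lemma 1 for the true labels and (S1) for permuted labels. Separate pairs of edges according to whether they share two, one or no vertices. In both cases, with probability tending to one,
$$
\mathrm E(Q'^2\mid\mathbb Z)\le n^{o(1)}\{nk''+\vartheta nk'k''+(\vartheta nk'')^2\}=o(nk').
$$
So $\mathsf N$ may be replaced by $\mathsf N^f$ in both the observed and the permuted statistics.

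The labels are independent of the factors. Apply Lemma 2 with $\Omega=0$ and with $(nk')^{-1/2}$ in place of $\vartheta$. Its hypotheses hold because the degrees of $\mathsf N^f$ are $O(k')$ and $k'\le n^{1-\eta}$. Both statistics, under the same normalization, are therefore asymptotically standard normal. The power tends to $\alpha$.

**Part (c).** Take two distinct pairs of indices. The first factor coordinate contributes to the difference of their squared factor distances a product of two independent centered normal variables, each of variance at least two. Such a product falls in any given interval of length $x$ with probability at most $C\sqrt x$.

Condition on the other coordinates and take a union bound over at most $n^4$ choices. With probability tending to one, all squared factor distances are more than $n^{-9}$ apart. Under both hypotheses, all squared bulk distances are less than $nd\le\ell n^{-9}$ with probability tending to one.

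On these events, the ordering of the pairwise distances is determined by the factors. The joint law of the factors and labels does not depend on $\theta$. Power and size therefore differ by $o(1)$.

**Part (d).** The Haar-averaged likelihood ratio of the labeled data has null second moment
$$
\mathrm E\det(I-\Delta\Delta')^{-n/2}=\mathrm Ee^{n(V_0+V_1)}.
$$
Since $d\le n^2$ and $n\theta\to0$, (S2) gives $|V_0+V_1|\le C\theta\,\Xi$. The second moment thus tends to one, and the total variation distance from the null tends to zero. ∎
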